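# The Sample Complexity of Fair Representation Learning under the Sufficiency Rule

Claude

*Autonomous unpublished manuscript*

## Abstract

A representation satisfies the sufficiency rule when all sub-groups share the same optimal predictor on top of it. We study how much data is needed to learn one. The learner is given a class of $M$ scores, at least one of which is calibrated in every sub-group. It must return a possibly randomized representation that does not see the protected feature and has sufficiency gap at most $\varepsilon$. Its squared loss must be within $\varepsilon$ of that of the best such score.

For two sub-groups and bounded labels, we prove that the minimax sample complexity is of order
$$\frac{\sqrt{\log M}}{\varepsilon^{9/4}}+\frac{\log M}{\varepsilon^{2}},$$
up to a factor $\log^{1/4}(1/\varepsilon)$. If the benchmark scores are calibrated only to within a small fixed fraction of $\varepsilon$, the exponent $9/4$ becomes $5/2$. For $N$ sub-groups and fixed $M$, the two exponents stay below $5/2$ and $3$ by an amount between $\Omega(1/N)$ and $O(N^{-1/3})$. They reach $5/2$ and $3$ with polylogarithmically many sub-groups. All lower bounds hold for arbitrary learners.

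## 1. Introduction

Risk scores inform decisions about care, credit and employment, so a score should mean the same thing for everyone who receives it. This requirement is the *sufficiency rule* (Chouldechova, 2017). Obermeyer et al. (2019) documented a violation in a widely used health score: at equal scores, Black patients were sicker than White patients.

Fair representation learning (Zemel et al., 2013) places such requirements on the features from which predictions are made. Shui et al. (2022) did this for sufficiency through a bi-level objective. The representation minimizes the loss, subject to the optimal predictors of the sub-groups being equal. The same constraint defines Invariant Risk Minimization (IRM; Arjovsky et al., 2019). Shui et al. analyzed the gradient error of their solver. They left open the joint trade-off among sufficiency, calibration and accuracy, and the efficient treatment of many sub-groups.

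Any solver must work from a finite sample, and here the objective is poorly understood. Existing bounds concern a relaxation with scalar linear predictors (Ahuja et al., 2021), which does not imply sufficiency. The exact constraint is fragile under sampling (Kamath et al., 2021). It also conditions on a continuous variable, a setting in which conditional independence cannot be tested without assumptions (Shah and Peters, 2020).

The natural remedy is to bin the score. However, merging score levels creates unfairness when the composition of the population changes from one level to the next. Fine bins limit this damage, but many bins are expensive to audit. In this paper we determine the best balance, over all possible learners. The contributions are as follows.

**The minimax rate for two sub-groups.** We prove the rate in the abstract (Theorem 3.1). The barrier $\varepsilon^{-9/4}$ appears already with two candidate scores and no accuracy requirement. The algorithm that attains the rate also returns a predictor calibrated within groups, so calibration needs no further data.

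**The cost of many sub-groups.** Binning gives exponent $5/2$. We show that a smaller exponent is achievable for every fixed number of sub-groups, and that the advantage vanishes as that number grows (Theorem 3.2).

**The cost of approximate invariance.** Competing with approximately calibrated scores is polynomially harder for two sub-groups, and again for polylogarithmically many (Theorem 3.3).

*Table 1. Exponent of $1/\varepsilon$ in the sample complexity, for fixed $M\ge2$.*

| Sub-groups | Exactly calibrated benchmark | Approximately calibrated benchmark |
|---|---|---|
| $N=2$ | $9/4$ | $5/2$ |
| fixed $N$ | between $\frac52-CN^{-1/3}$ and $\frac52-\frac1{2N+2}$ | between $3-CN^{-1/3}$ and $3-\frac1{N+1}$ |
| $N=\lceil C\log^3(1/\varepsilon)\rceil$ | $5/2$ | $3$ |

## 2. Sufficiency rule

Let $(X,A,Y)\sim\mathcal D$ be the input, the sub-group $A\in\{0,\dots,N-1\}$, and the label $Y\in[0,1]$. Some sub-groups may be empty. A *representation* $\lambda$ maps $X$ to $Z$. It may use independent randomness, but it does not see $A$. A *head* $h$ maps $Z$ to $[0,1]$, and the loss is $\mathcal L(h,\lambda)=\mathbb E(Y-h(Z))^2$.

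**Sufficiency gap.** The rule requires $\mathbb E[Y\mid Z,A]=\mathbb E[Y\mid Z]$. We measure its violation as Liu et al. (2019) do:
$$\mathrm{Suf}(\lambda)=\mathbb E\,\big|\mathbb E[Y\mid Z,A]-\mathbb E[Y\mid Z]\big|.$$
This is the mean distance between the optimal head of a sub-group and the pooled optimal head.

**Calibration gap.** The corresponding quantity for a given head is
$$\mathrm{Cal}(h,\lambda)=\mathbb E\,\big|\mathbb E[Y\mid Z,A]-h(Z)\big|.$$
For a score $f:\mathcal X\to[0,1]$, we write $\mathrm{Cal}(f)$ and $\mathcal L(f)$ for the case $Z=f(X)$ with the identity head. We call $f$ *invariant* if $\mathrm{Cal}(f)=0$.

**Relation between the gaps.** Jensen's inequality gives $\mathrm{Suf}(\lambda)\le2\,\mathrm{Cal}(h,\lambda)$. The same bound holds for the sufficiency gap of the prediction $h(Z)$.

Throughout, $c$ and $C$ denote positive constants, absolute unless a dependence is indicated, and $\varepsilon$ is sufficiently small.

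## 3. The bi-level objective as a statistical problem

Let $\mathcal L_a$ be the loss on sub-group $a$. With sub-groups weighted by their probabilities, the objective of Shui et al. (2022) is
$$\min_{h,\lambda}\ \mathcal L(h,\lambda)\qquad\text{s.t.}\quad h\in\arg\min_{h'}\mathcal L_a(h',\lambda)\ \text{ for every }a.$$
As in their Proposition 3.1, $h'$ ranges over all measurable heads. For deterministic $\lambda$, the constraint then implies that $h\circ\lambda$ is invariant. Conversely, an invariant score is feasible with the identity head. The benchmark for a model is therefore the best invariant score in its class $\mathcal F=\{h\circ\lambda\}$.

**Sample complexity.** For a tolerance $\alpha\in[0,1/4]$, let $\mathcal F_\alpha=\{f\in\mathcal F:\mathrm{Cal}(f)\le\alpha\varepsilon\}$. Define $n_\alpha(\varepsilon,M,N)$ as the least $n$ for which every class $\mathcal F$ of at most $M$ scores has a learner with the following guarantee. For every $\mathcal D$ with $N$ sub-groups and $\mathcal F_\alpha\neq\emptyset$, the learner receives $n$ independent copies of $(X,A,Y)$. With probability at least $2/3$, it returns $(h,\lambda)$ satisfying
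$$\mathrm{Suf}(\lambda)\le\varepsilon,\qquad \mathcal L(h,\lambda)\le\min_{f\in\mathcal F_\alpha}\mathcal L(f)+\varepsilon. \tag{1}$$
The output need not belong to $\mathcal F$. The quantity $n_\alpha$ is nondecreasing in $M$ and $N$.

**Theorem 3.1 (Two sub-groups).** *For every $M\ge2$,*
$$c\left(\frac{\sqrt{\log M}}{\varepsilon^{9/4}}+\frac{\log M}{\varepsilon^2}\right)\le n_0(\varepsilon,M,2)\le C\left(\frac{\sqrt{\log M}\,\log^{1/4}(1/\varepsilon)}{\varepsilon^{9/4}}+\frac{\log M}{\varepsilon^2}\right).$$
*The lower bound $c\,\varepsilon^{-9/4}$ holds for $M=2$ even if the loss requirement in (1) is dropped.*

In particular, the rate is exactly $\Theta(\varepsilon^{-2}\log M)$ once $\log M\ge\sqrt{\log(1/\varepsilon)/\varepsilon}$.

**Theorem 3.2 (Many sub-groups).** *Fix $M,N\ge2$. As $\varepsilon\to0$,*
$$c_N\,\varepsilon^{-5/2+CN^{-1/3}}\le n_0(\varepsilon,M,N)\le C_{M,N}\,\varepsilon^{-5/2+1/(2N+2)}.$$
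*If instead $N=\lceil C\log^3(1/\varepsilon)\rceil$ with a large enough constant $C$, then $n_0=\varepsilon^{-5/2}$ up to powers of $\log(1/\varepsilon)$.*

**Theorem 3.3 (Approximate invariance).** *Fix $\alpha\in(0,1/4]$. As $\varepsilon\to0$, uniformly in $M\ge2$,*
$$\varepsilon^{-5/2+o(1)}+c\,\frac{\log M}{\varepsilon^2}\le n_\alpha(\varepsilon,M,2)\le C\left(\frac{\log^{1/2}(1/\varepsilon)}{\varepsilon^{5/2}}+\frac{\log M}{\varepsilon^2}\right).$$
*For fixed $M,N\ge2$,*
$$c_{\alpha,N}\,\varepsilon^{-3+CN^{-1/3}}\le n_\alpha(\varepsilon,M,N)\le C_{M,N}\,\varepsilon^{-3+1/(N+1)}.$$
*For fixed $M\ge 2$ and $N=\lceil C\log^3(1/\varepsilon)\rceil$ as above, $n_\alpha=\varepsilon^{-3+o(1)}$.*

All lower bounds use binary labels and finite input spaces.

## 4. Proposed algorithm

The algorithm compresses each score to a few cells and then audits those cells. Put $\bar\varepsilon=\varepsilon/32$ and $B=\lceil1/\bar\varepsilon\rceil$.

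**Rounding the score.** Replace $f(X)$ by $T=\lfloor Bf(X)+U\rfloor/B$, where $U$ is uniform on $[0,1)$. Then $|T-f(X)|\le\bar\varepsilon$.

**Fusing the levels.** Consider levels $t_1,\dots,t_k\in[0,1]$ carrying vectors $p_i\in\mathbb R_+^N$ of sub-group masses. Write $m_i=\|p_i\|_1$, and assume $\sum_i m_i=1$. A *fusion* is a stochastic matrix $q(z\mid i)$ from levels to cells. Its head $h(z)$ is the mean level in cell $z$. Its *cost* is
$$\sum_z\Big\|\sum_i q(z\mid i)\,(t_i-h(z))\,p_i\Big\|_1+\sum_{z,i}q(z\mid i)\,m_i\,(t_i-h(z))^2. \tag{2}$$
For an invariant score with these levels, the first term is the calibration gap created by the fusion, and the second is the added loss. Uniform binning into $K$ cells costs $O(1/K)$. Splitting levels among cells lets errors cancel and does better.

**Lemma 4.1.** *For every $K\ge2$ there is a fusion into at most $K$ cells with cost at most $CK^{-1-1/N}$. For $N=2$ there is one with cost at most $CK^{-2}\log K$. Each can be found with $\mathrm{poly}(k,N)$ arithmetic operations.*

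Cost $\bar\varepsilon$ is therefore achievable with
$$K=\Big\lceil C\sqrt{\log(1/\varepsilon)/\varepsilon}\,\Big\rceil\ \ (N=2),\qquad K=\big\lceil (C/\varepsilon)^{N/(N+1)}\big\rceil\ \ (N\ge3). \tag{3}$$

**Auditing the residual.** For the resulting representation $Z$, define
$$r(f)=\sum_{z,a}\big|\mathbb E[(Y-f(X))\mathbf 1\{Z=z,A=a\}]\big|.$$
Since $Z$ is a randomized function of $f(X)$, we have $r(f)\le\mathrm{Cal}(f)$. The residual is taken against the *original* score, so it is exactly zero for an invariant $f$, whatever fusion was chosen. Testing for zero is cheaper than estimating $r(f)$. This is why Theorems 3.1 and 3.3 differ.

**Algorithm 1 (Fuse and audit).** Split the data into three parts.

1. For each $f\in\mathcal F$, use the first part to estimate the law of $(T,A)$. Apply Lemma 4.1 to this estimate, with $K$ from (3), to obtain $(h_f,\lambda_f)$.
2. Audit each $f$ on the second part. If $\alpha=0$, test $r(f)=0$ against $r(f)\ge\bar\varepsilon$. If $\alpha>0$, accept when the empirical value of $r(f)$ is at most $\alpha\varepsilon+\bar\varepsilon$.
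3. Return the accepted pair with the smallest loss on the third part.

**Proposition 4.2.** *Let $2\le N\le\varepsilon^{-1/4}$, $M\ge2$ and $\mathcal F_\alpha\ne\emptyset$. With probability at least $0.85$, Algorithm 1 achieves (1) and $\mathrm{Cal}(h,\lambda)\le\varepsilon/2$, using*
$$n=C\,\frac{\sqrt{KN\log M}+\log M}{\varepsilon^2}\ \ (\alpha=0),\qquad n=C\,\frac{KN+\log M}{\varepsilon^2}\ \ (\alpha>0).$$

Without fusion, $K$ has order $1/\varepsilon$, and the same analysis gives exponents $5/2$ and $3$. The upper bound also extends to infinite classes.

**Corollary 4.3.** *Let $\alpha=0$ and let $N$ and $n$ be as in Proposition 4.2. Suppose $\mathcal F$ contains an invariant score and has a sup-norm cover of size $M$ at radius $\xi\le c\varepsilon/n$. Then Algorithm 1, run on the cover, achieves (1) relative to $\mathcal F$ with probability at least $2/3$. Here the minimum in (1) is read as an infimum.*

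The proofs are in Appendices A and B.

### 4.1 The cost of sufficiency: lower bounds

Errors cannot cancel when, at every level, a hyperplane separates the population compositions below that level from those above it. We formalize this as follows. Let $\mathbf e=e_1-e_0\in\mathbb R^N$, where $e_a$ is the $a$-th basis vector.

A *$(K,\gamma)$-chain* for $N$ sub-groups consists of probability vectors $u_1,\dots,u_K\in\mathbb R^N$ and vectors $\varphi_1,\dots,\varphi_K\in[-1,1]^N$. They must satisfy, for all $i\ne j$,
$$u_j(0),\,u_j(1)\ge\tfrac14,\qquad\langle\varphi_j,\mathbf e\rangle=1,\qquad\langle\varphi_j,u_j\rangle=0,\qquad \operatorname{sign}(i-j)\,\langle\varphi_j,u_i\rangle\ge\gamma.$$

**Proposition 4.4.** *Let $L=2$ if $\alpha=0$, and let $L\ge2$ be any integer otherwise. There is $c=c(\alpha,L)>0$ with the following property. If a $(K,\gamma)$-chain for $N$ sub-groups exists with $K\ge1/c$ and $\gamma\ge3000K\varepsilon$, then*
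$$n_\alpha(\varepsilon,2^k,N)\ge c\,K^{1-1/L}\,k^{1/L}\,\varepsilon^{-2}\qquad\text{for all }1\le k\le K.$$
*This holds even without the loss requirement in (1).*

**Lemma 4.5.** *(i) For every $K\ge2$ there is a $(K,\frac1{2K})$-chain for two sub-groups. (ii) For all integers $D,\ell\ge1$ and $N\ge C_1D^3$, there is a $(2^{D\ell},\,2^{-10\ell}/N)$-chain for $N$ sub-groups. The constant $C_1$ is absolute.*

In (ii), the number of sub-groups does not depend on $\ell$. This gives a polynomial lower bound for fixed $N$.

**Proposition 4.6.** *For $k\ge C$ and every $\alpha\in[0,1/4]$, we have $n_\alpha(\varepsilon,2^k,2)\ge ck/\varepsilon^2$.*

These three statements are proved in Appendices C, D and E.

**Proof of Theorems 3.1–3.3.** All upper bounds follow from Proposition 4.2 and (3). We derive the lower bounds.

*Two sub-groups.* Use Lemma 4.5(i) with $K=\lfloor(6000\varepsilon)^{-1/2}\rfloor$, and let $k=\lfloor\log_2M\rfloor$. If $k\le K$, Proposition 4.4 gives $n_0\ge c\sqrt{Kk}/\varepsilon^2$, which is the larger of the two terms in Theorem 3.1, up to constants. If $k>K$, the larger term is $k/\varepsilon^2$, and Proposition 4.6 supplies it. For $\alpha>0$, apply Proposition 4.4 with $k=1$ and arbitrarily large $L$, and combine it with Proposition 4.6.

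*Fixed $N\ge C_1$.* Take $D=\lfloor(N/C_1)^{1/3}\rfloor$ and the largest $\ell$ with $2^{(D+10)\ell}\le1/(3000N\varepsilon)$. The chain in Lemma 4.5(ii) satisfies $\gamma\ge3000K\varepsilon$ and $K\ge c_N\varepsilon^{-D/(D+10)}$. Proposition 4.4 with $k=1$ gives exponent $5/2-5/(D+10)$ for $\alpha=0$. With $L=D+10$, it gives exponent at least $3-11/(D+10)$ for $\alpha>0$. For $N<C_1$, use the two-group bound and enlarge $C$.

*Polylogarithmic $N$.* Take $D=\lceil\log_2(1/\varepsilon)\rceil$ and $\ell=1$. Keep the first $K=\lfloor2^{-10}/(3000N\varepsilon)\rfloor$ members of the chain, and apply Proposition 4.4 with $k=1$. Use $L=2$ when $\alpha=0$, and arbitrarily large $L$ otherwise. ∎

## 5. Related Work

**Fair machine learning.** Liu et al. (2019) bound the sufficiency gap by the square root of the excess risk over the group-aware Bayes score, and give an $\Omega(n^{-1/2})$ lower bound on the gap. Their upper bound is informative when that excess risk is small. We place no restriction on it. Benger and Ligett (2026) derive optimal binary decisions under sufficiency when the decision may use the protected feature.

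**Learning invariance.** Wald et al. (2021) connect invariance with calibration in every environment, which is the form of the constraint used here. Ahuja et al. (2021) give finite-sample bounds for the scalar linear relaxation of IRM. Kamath et al. (2021) separate that relaxation from exact IRM and ask how the framework behaves on finite samples. To our knowledge, no minimax rate was known for the exact constraint over general finite classes.

**Calibration.** Multicalibration (Hébert-Johnson et al., 2018) concerns groups that are known functions of the input. Collina et al. (2026) show that its sample complexity is $\tilde\Theta(\varepsilon^{-3})$ for polynomially many groups and $\tilde\Theta(\varepsilon^{-2})$ for constantly many. Our sub-groups are not functions of the input, and two of them already force an exponent above $2$. Shabat et al. (2020) prove uniform convergence for bucketed multicalibration. Lee et al. (2023) give minimax tests of calibration under smoothness assumptions.

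**Techniques.** The term *fusion* is from Elton and Hill (1992), and Appendix A uses a form of Riesz's rising sun argument. The exact audit calls the tester of Diakonikolas et al. (2021). The lower bounds use random signs (Paninski, 2008), moment matching (Cai and Low, 2011) and Assouad's method.

Collina et al. (2026) use low-dimensional encodings of thresholds to prevent a predictor from coarsening its output, building on Gopalan et al. (2024). Their construction is the closest precedent for our chains. The first step of Appendix D is this known encoding; see also Alon et al. (2013). The second step iterates it in a fixed dimension using the Heisenberg group law, an idea suggested by the fractal vertical curves of Antonelli and Young (2024).

## 6. Conclusion

We determined the sample complexity of the bi-level sufficiency objective for two sub-groups and finite classes, up to a factor $\log^{1/4}(1/\varepsilon)$. The upper and lower bounds both come from the number of cells a fair representation must keep. Exact invariance lets the learner test those cells, at a cost proportional to the square root of their number. Approximate invariance makes the cost nearly linear. More sub-groups force more cells, until binning has the optimal exponent.

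## Limitations

For fixed $N\ge3$ we bound the exponent but do not determine it. The upper bounds use randomized representations, and the deterministic rate remains open. Algorithm 1 enumerates the class or its cover, so it is not a training method for large networks, and we report no experiments. The gap weights sub-groups by their probabilities, which gives a weaker guarantee on rare sub-groups. All results assume that the class contains an exactly or approximately invariant score.

## References

- Ahuja, Wang, Dhurandhar, Shanmugam, Varshney. Empirical or invariant risk minimization? A sample complexity perspective. ICLR, 2021.
- Alon, Lee, Shraibman, Vempala. The approximate rank of a matrix and its algorithmic applications. STOC, 2013.
- Antonelli, Young. Vertical curves and vertical fibers in the Heisenberg group. Preprint, 2024.
- Arjovsky, Bottou, Gulrajani, Lopez-Paz. Invariant risk minimization. arXiv:1907.02893, 2019.
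- Benger, Ligett. Fair decisions from calibrated scores: achieving optimal classification while satisfying sufficiency. arXiv:2602.07285, 2026.
- Cai, Low. Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. Ann. Statist., 2011.
- Chouldechova. Fair prediction with disparate impact. Big Data, 2017.
- Collina, Lu, Noarov, Roth. The sample complexity of multicalibration. arXiv:2604.21923, 2026.
- Diakonikolas, Gouleakis, Kane, Peebles, Price. Optimal testing of discrete distributions with high probability. STOC, 2021. arXiv:2009.06540.
- Elton, Hill. Fusions of a probability distribution. Ann. Probab., 1992.
- Gopalan, Okoroafor, Raghavendra, Shetty, Singhal. Omnipredictors for regression and the approximate rank of convex functions. COLT, 2024.
- Hébert-Johnson, Kim, Reingold, Rothblum. Multicalibration: calibration for the (computationally-identifiable) masses. ICML, 2018.
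- Kamath, Tangella, Sutherland, Srebro. Does invariant risk minimization capture invariance? AISTATS, 2021.
- Lee, Huang, Hassani, Dobriban. T-Cal: an optimal test for the calibration of predictive models. JMLR, 2023.
- Liu, Simchowitz, Hardt. The implicit fairness criterion of unconstrained learning. ICML, 2019.
- Obermeyer, Powers, Vogeli, Mullainathan. Dissecting racial bias in an algorithm used to manage the health of populations. Science, 2019.
- Paninski. A coincidence-based test for uniformity given very sparsely sampled discrete data. IEEE Trans. Inf. Theory, 2008.
- Shabat, Cohen, Mansour. Sample complexity of uniform convergence for multicalibration. NeurIPS, 2020.
- Shah, Peters. The hardness of conditional independence testing and the generalised covariance measure. Ann. Statist., 2020.
- Shui, Chen, Li, Wang, Gagné. Fair representation learning through implicit path alignment. ICML, 2022.
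- Wald, Feder, Greenfeld, Shalit. On calibration and out-of-domain generalization. NeurIPS, 2021.
- Zemel, Wu, Swersky, Pitassi, Dwork. Learning fair representations. ICML, 2013.

## Appendix A. Proof of Lemma 4.1

**Composing fusions.** After a fusion, regard cell $z$ as a level at $h(z)$ with mass vector $\sum_iq(z\mid i)p_i$, and fuse again with head $h'$. Write $t_i-h'=(t_i-h(z))+(h(z)-h')$. The first term of (2) is subadditive by the triangle inequality. The second is additive because $h(z)$ is the mean of its cell.

It therefore suffices to reduce $k\ge3$ levels to at most $k-1$ at cost $Ck^{-2-1/N}$, or $Ck^{-3}\log k$ when $N=2$, and then sum over $k>K$. Empty levels can be discarded and equal levels merged at no cost. So assume $t_1<\dots<t_k$, and put $u_i=p_i/m_i$ and $\Delta_j=t_{j+1}-t_j$.

**Removing one level.** Fix $j<k$. Call weights $c_{il}\ge0$, indexed by $i\le j<l$, *admissible* if $c_{j,j+1}>0$ and $\sum_lc_{jl}\ge1$. Their *price* is
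$$\pi=\Big\|\sum c_{il}(u_l-u_i)\Big\|_1+\sum c_{il}(t_l-t_i).$$
We claim that they yield a fusion into at most $k-1$ cells with cost at most $m_j\Delta_j\pi$.

Put $w_i=\sum_lc_{il}$ for $i\le j$, and $w_l=\sum_ic_{il}$ for $l>j$. For $g\in[t_j,t_{j+1}]$, define
$$s_-(g)=\min_{i\le j,\ w_i>0}\frac{m_i(g-t_i)}{w_i},\qquad s_+(g)=\min_{l>j,\ w_l>0}\frac{m_l(t_l-g)}{w_l}.$$
These functions are continuous, with $s_-(t_j)=0<s_+(t_j)$ and $s_+(t_{j+1})=0<s_-(t_{j+1})$. They therefore take a common value $s>0$ at some interior point $g$. Since $w_j\ge1$, we have $s\le m_j\Delta_j$.

Form a new cell by taking mass $sw_i/|t_i-g|$ from each level $i$. Leave the remainder of each level in its own cell. This is feasible, and it exhausts at least one level on each side of $g$. The new cell has mean $g$, because the weights on the two sides have equal totals. Its two terms in (2) are $s\|\sum c_{il}(u_l-u_i)\|_1$ and $s\sum c_{il}(t_l-t_i)$. This proves the claim.

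**General $N$.** The points $(u_i,t_i)$ lie in an $N$-dimensional affine space and have $\ell_1$-diameter at most $3$. Let $d_j$ be the distance from point $j$ to the nearest later point, and put $\rho=18k^{-1/N}$.

The points with $d_j>\rho$ are $\rho$-separated. There are none if $\rho\ge3$. Otherwise a volume comparison bounds their number by $(1+6/\rho)^N\le(9/\rho)^N\le k/4$. Thus at least $(k-1)/2$ indices $j<k$ have $d_j\le\rho$. By Cauchy–Schwarz, one of them has $m_j\Delta_j\le4/(k-1)^2$.

Put weight $1$ on the pair formed by $j$ and its nearest later point, and add weight $1/k$ on $(j,j+1)$. The price is at most $\rho+3/k$, so the cost is at most $Ck^{-2-1/N}$.

**Two sub-groups.** Write $v_i=u_i(1)$ and $\delta_j=v_{j+1}-v_j$. First consider indices with $\delta_j>0$, and define
$$S_j=\max_{i\le j<l}\frac{v_i-v_l}{t_l-t_i}.$$
The single weight $c_{j,j+1}=1$ has price $\Delta_j+2\delta_j$. If $S_j>0$, adding weight $\delta_j/(v_i-v_l)$ on the maximizing pair cancels the norm term and gives price $\Delta_j+\delta_j/S_j$. So we can achieve
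$$\pi_j\le\Delta_j+2\delta_j/\max(1,S_j).$$

For $S\ge1$ we claim that
$$\sum_{j:\ \delta_j>0,\ S_j<S}\delta_j\le2(1+S). \tag{4}$$
Put $H_i=v_i+St_i\in[0,1+S]$. The condition $S_j<S$ says that $H_i<H_l$ whenever $i\le j<l$. List the indices in (4) as $j_1<j_2<\cdots$. The condition at $j_{r+1}$ gives $H_{j_r+1}<H_{j_{r+2}}$. Hence the intervals $[H_{j_r},H_{j_r+1}]$ with odd $r$ are disjoint, and so are those with even $r$. Each has length at least $\delta_{j_r}$, which proves (4).

By (4), each dyadic range of $\max(1,S_j)$ contributes $O(1)$ to $\sum_j\delta_j/\max(1,S_j)$. Indices with $S_j\ge k$ contribute at most $1$ in total. Indices with $\delta_j<0$ are handled by exchanging the sub-groups, and those with $\delta_j=0$ have price $\Delta_j$. Therefore $\sum_j\pi_j\le C\log k$. Hölder's inequality gives
$$\min_jm_j\Delta_j\pi_j\le\frac{(\sum_jm_j)(\sum_j\Delta_j)(\sum_j\pi_j)}{(k-1)^3}\le\frac{C\log k}{k^3}.$$

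Each step involves only a search over pairs and the intersection of two piecewise linear functions, which gives the operation count. ∎

## Appendix B. Upper bounds

### B.1 Proof of Proposition 4.2

**Learning the fusion.** Fix $f$. Let $p_{ia}=\Pr(T=t_i,A=a)$, and let $\hat p$ be its empirical version from $n_1$ samples. The method of types gives
$$\Pr\big(\mathrm{KL}(\hat p\,\|\,p)>\bar\varepsilon\big)\le(n_1+1)^{(B+1)N}\exp(-n_1\bar\varepsilon).$$
Take $n_1=C(N\varepsilon^{-2}\log(1/\varepsilon)+\varepsilon^{-1}\log M)$. This is within the stated budget, since $K\ge\varepsilon^{-1/2}$ and $N\le\varepsilon^{-1/4}$. With probability at least $0.95$, every $f$ then satisfies
$$\sum_{i,a}\big(\sqrt{p_{ia}}-\sqrt{\hat p_{ia}}\big)^2\le\mathrm{KL}(\hat p\,\|\,p)\le\bar\varepsilon.$$

Send unobserved levels to an arbitrary cell, and put $V_i=\sum_zq(z\mid i)(t_i-h(z))^2\le1$. The empirical cost is at most $\bar\varepsilon$, so $\sum V_i\hat p_{ia}\le\bar\varepsilon$. Since $p\le2\hat p+2(\sqrt p-\sqrt{\hat p})^2$, also $\sum V_ip_{ia}\le4\bar\varepsilon$. Cauchy–Schwarz gives
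$$\sum_{z,a}\big|\mathbb E[(T-h(Z))\mathbf 1\{Z=z,A=a\}]\big|\le\bar\varepsilon+\sum_{i,a}\sqrt{V_i}\,|p_{ia}-\hat p_{ia}|\le\bar\varepsilon+\sqrt{\bar\varepsilon}\sqrt{10\bar\varepsilon}\le5\bar\varepsilon.$$
Using $|T-f|\le\bar\varepsilon$, we obtain
$$\mathrm{Cal}(h_f,\lambda_f)\le r(f)+6\bar\varepsilon,\qquad\mathbb E(f-h_f(Z))^2\le10\bar\varepsilon. \tag{5}$$
Because $Z$ is a randomized function of $f(X)$, we have $|\mathbb E[(Y-f)(f-h_f(Z))]|\le\mathrm{Cal}(f)$. Expanding the square gives
$$\mathcal L(h_f,\lambda_f)\le\mathcal L(f)+10\bar\varepsilon+2\,\mathrm{Cal}(f). \tag{6}$$

**The exact audit.** We use Theorem 1.2 of Diakonikolas et al. (2021). For two unknown distributions on $d$ points, it distinguishes equality from total variation distance at least $\bar\varepsilon$, with error probability at most $\delta$, using
$$O\Big(d^{2/3}\log^{1/3}(1/\delta)\,\bar\varepsilon^{-4/3}+\big(\sqrt{d\log(1/\delta)}+\log(1/\delta)\big)\,\bar\varepsilon^{-2}\Big)$$
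samples from each.

Apply it to the laws of $(Z,A,\mathrm{Bernoulli}(Y))$ and $(Z,A,\mathrm{Bernoulli}(f(X)))$, sampled from disjoint halves of the second part. Their total variation distance is exactly $r(f)$. Take $d=2KN$ and $\delta=1/(20M)$. Since $d\le\bar\varepsilon^{-4}$, the first term is dominated by the second. With probability at least $0.95$, all invariant scores are accepted, and all accepted scores have $r(f)<\bar\varepsilon$.

**The tolerant audit.** The $\ell_1$ error of the empirical residual vector is a maximum over $2^{KN}$ sign patterns of deviations of bounded sample means. By Hoeffding's inequality, $C(KN+\log M)/\varepsilon^2$ samples make it at most $\bar\varepsilon$ for every $f$, with probability at least $0.95$. All of $\mathcal F_\alpha$ is then accepted, and all accepted scores have $r(f)\le\alpha\varepsilon+2\bar\varepsilon$.

**Selection.** In both cases, (5) gives $\mathrm{Cal}\le\varepsilon/4+8\bar\varepsilon=\varepsilon/2$ for every accepted pair. Hence $\mathrm{Suf}\le\varepsilon$. A further $C\varepsilon^{-2}\log M$ samples estimate all losses to within $\bar\varepsilon$, with probability at least $0.95$. By (6), the returned pair has excess loss at most $12\bar\varepsilon+2\alpha\varepsilon<\varepsilon$. ∎

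### B.2 Proof of Corollary 4.3

Choose an invariant $f^\star$ with loss within $\varepsilon/2$ of the infimum, and a member $f$ of the cover within $\xi$ of it. With a common $U$, their roundings differ with probability at most $B\xi$. Feed both roundings into the fusion learned for $f$. Comparing the outputs gives
$$r(f)\le3B\xi,\qquad\mathcal L(h_f,\lambda_f)\le\mathcal L(f^\star)+10\bar\varepsilon+CB\xi.$$
The tester's input is thus within total variation $3nB\xi\le0.05$ of an input drawn from two equal distributions. So $f$ is accepted, except with additional probability $0.05$. The rest of the proof is unchanged. ∎

## Appendix C. Proof of Proposition 4.4

Constants in this appendix may depend on $\alpha$ and $L$, but not on $N$. We take $K$ large. Since $\gamma\le1$, we have $\varepsilon\le1/(3000K)$.

### C.1 The hard distributions

**Two priors.** We need symmetric distributions $\mu_0,\mu_1$ on $[-1,1]$ with equal moments of all orders below $L$. Their mean absolute values $a_0,a_1$ must satisfy $a_1>0$ and $a_0\le\alpha a_1/2200$.

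For $\alpha=0$, let $\mu_0$ be the point mass at $0$ and let $\mu_1$ be uniform on $\{\pm1\}$.

For $\alpha>0$, take nodes $y_0=0$, $y_1=\rho^2$ and $y_m=m/L$ for $2\le m\le L$. The divided-difference weights $\prod_{l\ne m}(y_m-y_l)^{-1}$ annihilate polynomials of degree below $L$. As $\rho\to0$, the weights at $y_0$ and $y_1$ have opposite signs and magnitude $\Theta(\rho^{-2})$, while the others stay bounded. Normalize the positive and negative parts to probability measures, and map each to the law of $\pm\sqrt y$ with a uniform sign. Let $\mu_1$ come from the part containing $y_1$, and $\mu_0$ from the other. Then $a_1=\Theta(\rho)$ and $a_0=O(\rho^2)$, so a small fixed $\rho$ works.

**The joint law.** Set
$$\eta=\frac1{16K},\quad\beta=176K\varepsilon\le\frac\gamma{16},\quad\tau=\eta\beta=11\varepsilon,\quad\theta=\frac\tau{a_1},\quad t_j=\frac14+\frac{2j-1}{4K}.$$
Consecutive $t_j$ are $8\eta$ apart. Let $X=(J,x_1,x_2)$ be uniform on $\{1,\dots,K\}\times\{\pm1\}^2$. We call $J$ the *site* and write $s=x_1+x_2$. For $\sigma\in[-1,1]^{K\times2}$, define the vectors $u(X)=(\Pr(A=a\mid X))_a$ and $w_\sigma(X)=(\Pr(A=a,Y=1\mid X))_a$ by
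$$u(X)=u_J+\beta s\,\mathbf e,$$
$$w_\sigma(X)=t_J\,u(X)+\eta\,(s\,u_J+\beta\,\mathbf e)+\theta\,(\sigma_{J1}x_1+\sigma_{J2}x_2)\,\mathbf e.$$

These are valid probabilities. For $a\ge2$, the $a$-th coordinate of $w_\sigma$ is $(t_J+\eta s)u_J(a)$. For $a\in\{0,1\}$, each outcome $(a,y)$ has conditional probability at least $1/32-3\eta-2\theta\ge1/64$. Moreover,
$$\mathbb E[Y\mid X]=t_J+\eta s\in[\tfrac14,\tfrac34],$$
so the law of $(X,Y)$ does not depend on $\sigma$.

**The class.** Divide the sites into $k$ nonempty blocks, each of size at most $2K/k$. For $b\in\{1,2\}^k$, let $b(j)$ be the entry of $b$ for the block containing $j$. Define
$$f_b(X)=t_J+\eta\,x_{b(J)}.$$
On $\{J=j\}$, with $r=b(j)$, averaging $w_\sigma-f_bu$ over the other sign leaves exactly $\theta\sigma_{jr}x_r\mathbf e$. Hence
$$\mathrm{Cal}(f_b)=\frac{2\theta}K\sum_j|\sigma_{j,b(j)}|.$$

Draw $b$ uniformly. Given $b$, draw independently $\sigma_{j,b(j)}\sim\mu_0$ and $\sigma_{j,3-b(j)}\sim\mu_1$. If $\alpha=0$, then $f_b$ is invariant. Otherwise $\mathbb E\,\mathrm{Cal}(f_b)=22\varepsilon a_0/a_1\le\alpha\varepsilon/100$. In both cases, $\mathcal F_\alpha\ne\emptyset$ with probability at least $0.99$.

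### C.2 Every fixed representation is often unfair

Fix $\lambda$. The function $g=\mathbb E[Y\mid Z]\in[1/4,3/4]$ does not depend on $\sigma$, and
$$\mathrm{Suf}_\sigma(\lambda)=\mathbb E\,\big\|\mathbb E[w_\sigma(X)-g\,u(X)\mid Z]\big\|_1. \tag{7}$$
Let $j=j(Z)$ index the $t_j$ nearest to $g$. Define
$$Q_r=\mathbb E[x_r\mathbf 1\{J=j(Z)\}\mid Z],\qquad \bar Q=\mathbb E|Q_1|+\mathbb E|Q_2|.$$
We give one bound that is strong when $\bar Q$ is small and another that is strong when it is large.

**Small $\bar Q$.** At $\sigma=0$ and an input at site $i$,
$$\langle\varphi_j,w_0-gu\rangle=(t_i-g)\big(\langle\varphi_j,u_i\rangle+\beta s\big)+\eta s\langle\varphi_j,u_i\rangle+\tau.$$
If $i\ne j$, then $|t_i-g|\ge4\eta$, and $t_i-g$ has the same sign as $\langle\varphi_j,u_i\rangle$. With $m=|\langle\varphi_j,u_i\rangle|\ge16\beta$, the expression is at least $4\eta\cdot\frac78m-2\eta m+\tau\ge\tau$. If $i=j$, it equals $\tau+(t_j-g)\beta s$, where $|t_j-g|\le4\eta$.

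Since $\|\varphi_j\|_\infty\le1$, equation (7) gives $\mathrm{Suf}_0(\lambda)\ge\tau(1-4\bar Q)$. Let $G(b)=\mathbb E_\sigma[\mathrm{Suf}_\sigma(\lambda)\mid b]$. The priors are centered and (7) is convex in $\sigma$, so
$$G(b)\ge\tau(1-4\bar Q). \tag{8}$$

**Large $\bar Q$.** For a fixed value of $Z$, the coefficient of $\sigma_{j(Z),r}$ inside the norm in (7) is $\theta Q_r\mathbf e$. Take $r=3-b(j(Z))$. This coordinate of $\sigma$ has the symmetric law $\mu_1$ and is independent of the others given $b$. Averaging over its sign and using the triangle inequality gives
$$G(b)\ge2\theta a_1\,\mathbb E|Q_{3-b(j(Z))}|=2\tau\,\mathbb E|Q_{3-b(j(Z))}|. \tag{9}$$

Let $\bar b$ be the complement of $b$. By (8) and (9),
$$G(b)+G(\bar b)\ge2\tau\max(1-4\bar Q,\ \bar Q)\ge2\tau/5.$$
Thus at least half of all $b$ have $G(b)\ge\tau/5$.

**Concentration.** Changing the pair $\sigma_j$ changes (7) by at most $8\theta/K$. Given $b$, the pairs are independent, so the Efron–Stein inequality bounds the variance by $32\theta^2/K$. For large $K$, Chebyshev's inequality gives, for every fixed $\lambda$,
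$$\Pr_{b,\sigma}\big(\mathrm{Suf}_\sigma(\lambda)\ge3\tau/20\big)\ge0.49. \tag{10}$$

### C.3 The sample reveals little

Let $n=\lfloor c'K(k/K)^{1/L}/\theta^2\rfloor$, with a small constant $c'$ chosen below. Since $\theta=O(1/K)$, we have $n\ge K$ for large $K$.

Condition on the sampled inputs, whose law does not depend on $\sigma$. Let $n_j$ be the number at site $j$, and put $y_j=1024\,\theta^2n_j$. Let $P_v$ be the law of the observations $(A,Y)$ at this site when $\sigma_j=v$. Its density with respect to $P_0$ is
$$\Lambda_v=\prod_{i=1}^{n_j}\big(1+\theta\langle v,x^i\rangle\,\zeta_i\big).$$
Here $x^i\in\{\pm1\}^2$ is the sign vector of sample $i$. Under $P_0$, the $\zeta_i$ are independent and centered, with $|\zeta_i|\le64$ and $\mathbb E_0\zeta_i^2\le256$. Therefore
$$\mathbb E_0[\Lambda_v\Lambda_{v'}]=\prod_{i=1}^{n_j}\big(1+\theta^2\,\mathbb E_0[\zeta_i^2]\,\langle v,x^i\rangle\langle v',x^i\rangle\big). \tag{11}$$

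**One site.** Setting $v'=v$ gives $\chi^2(P_v\|P_0)\le\exp(y_j)-1$. Hence
$$\mathrm{TV}(P_v,P_0)\le\sqrt{y_j}. \tag{12}$$

**One block.** Let $\Lambda^{(1)}$ and $\Lambda^{(2)}$ be the mixtures of $\Lambda_v$ under $\mu_0\times\mu_1$ and $\mu_1\times\mu_0$. The difference of these priors annihilates polynomials of degree below $L$. Expanding (11), we get for $y_j\le1$
$$\mathbb E_0\big(\Lambda^{(1)}-\Lambda^{(2)}\big)^2\le4\sum_{m\ge L}\frac{y_j^m}{m!}\le Cy_j^L.$$

Both priors are centered, and $\log(1+z)\ge z-z^2$ for $|z|\le1/2$. Jensen's inequality therefore gives the pointwise bound $\Lambda^{(r)}\ge\exp(-16y_j)$. It follows that the squared Hellinger distance between the two mixtures is at most $Cy_j^L$. This bound is trivial when $y_j>1$.

Let $\mathrm{TV}_l$ be the distance between the two laws of the observations in block $l$, for $b_l=1$ and $b_l=2$. Squared Hellinger distance is subadditive over independent sites. Also $\mathbb E\,n_j^L\le C(n/K)^L$, because $n_j$ is binomial and $n\ge K$. Averaging over the inputs gives
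$$\mathbb E\,\mathrm{TV}_l\le C\Big(\frac Kk\Big(\frac{\theta^2n}K\Big)^{L}\Big)^{1/2}\le C(c')^{L/2},\qquad\mathbb E\sqrt{y_j}\le32\sqrt{c'}. \tag{13}$$

### C.4 Coupling with an independent parameter

Given the sample, the blocks are independent under the posterior. Given also $b$, the sites are independent. Construct $(b',\sigma')$ as follows.

1. Given the sample, maximally couple each $b_l$ with a uniform $b'_l$.
2. If $b'_l=b_l$, then at each site of the block maximally couple $\sigma_j$, under its posterior given $b_l$, with a draw $\sigma'_j$ from its prior given $b'_l$.
3. Otherwise, draw those $\sigma'_j$ independently from their prior given $b'_l$.

Given the sample, $(b',\sigma')$ has the prior law. It is therefore independent of the learner's output $\lambda$.

The expected distance from a posterior to its prior equals the distance between the joint law and the product of its marginals. So (12) gives, for $j$ in block $l$,
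$$\Pr(\sigma_j\ne\sigma'_j)\le\tfrac12\,\mathbb E\,\mathrm{TV}_l+2\,\mathbb E\sqrt{y_j}.$$
By (13), a small $c'$ makes this at most $a_1/16000$. With probability at least $0.99$, the two parameters then differ on at most a fraction $a_1/160$ of the sites. On that event,
$$|\mathrm{Suf}_\sigma(\lambda)-\mathrm{Suf}_{\sigma'}(\lambda)|\le8\theta\cdot\frac{a_1}{160}=\frac\tau{20}.$$

Apply (10) to $\sigma'$. With probability at least $0.47$, both $\mathcal F_\alpha\ne\emptyset$ and $\mathrm{Suf}_\sigma(\lambda)\ge\tau/10>\varepsilon$. A learner satisfying (1) would make this probability at most $1/3$. Hence $n_\alpha(\varepsilon,2^k,N)>n$. ∎

## Appendix D. Proof of Lemma 4.5

**Part (i).** Put $s_j=(2j-K-1)/(4K)$ and
$$u_j=\big(\tfrac12-s_j,\ \tfrac12+s_j\big),\qquad\varphi_j=\big(-\tfrac12-s_j,\ \tfrac12-s_j\big).$$
Then $\langle\varphi_j,u_i\rangle=s_i-s_j$, and the other conditions are immediate.

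**Part (ii), step 1: a low-rank comparison matrix.** Order $\{0,1\}^D$ lexicographically. Using orthonormal vectors indexed by prefixes, define
$$a(x)=\sum_{k=1}^De_{x_{<k}},\qquad b(x)=\sum_{k=1}^D(2x_k-1)\,e_{x_{<k}}.$$
These vectors have norm $\sqrt D$. For $x<y$,
$$\langle a(x),b(y)\rangle-\langle a(y),b(x)\rangle=\sum_{k:\ x_{<k}=y_{<k}}2(y_k-x_k)=2.$$

By the Johnson–Lindenstrauss lemma, any $m$ unit vectors can be mapped to dimension $O(\delta^{-2}\log m)$ with all inner products preserved to within $\delta$. Apply this to the $2^{D+1}$ normalized vectors, with $\delta=1/(2D)$, and form the same difference. We obtain an antisymmetric matrix $W$ of rank $O(D^3)$ with $W(x,y)\in[1,3]$ for $x<y$.

**Step 2: iteration at fixed rank.** Now let $x=(x_0,\dots,x_{\ell-1})$ be a word over the alphabet $\{0,1\}^D$, and order words lexicographically. Put $\rho=1/32$ and define
$$\psi(x)=\sum_{k<l}\rho^{k+l}W(x_k,x_l),\qquad\Gamma(x,y)=\sum_{k,l}\rho^{k+l}W(x_k,y_l)+\psi(x)-\psi(y).$$
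The matrix $\Gamma$ is antisymmetric. Its double sum has the form $VWV^\top$, so $\operatorname{rank}\Gamma\le\operatorname{rank}W+2$.

Suppose $x<y$ first differ at position $p$. All terms involving a position before $p$ cancel:

- For $k,l<p$, the double sum vanishes by antisymmetry, and the corresponding terms of $\psi(x)$ and $\psi(y)$ agree.
- For $k<p\le l$, the term $W(x_k,y_l)$ cancels $-W(y_k,y_l)$ from $-\psi(y)$.
- For $l<p\le k$, the term $W(x_k,y_l)=-W(x_l,x_k)$ cancels the corresponding term of $\psi(x)$.

Bounding the remaining terms by geometric series gives
$$\big|\rho^{-2p}\,\Gamma(x,y)-W(x_p,y_p)\big|\le6\big((1-\rho)^{-2}-1\big)<\tfrac12.$$
Thus $\frac12\,2^{-10(\ell-1)}\le\Gamma(x,y)\le4$ whenever $x<y$.

**Step 3: probability vectors.** Number the words $1,\dots,2^{D\ell}$ in order, and let $R=\operatorname{rank}\Gamma=O(D^3)$. Choose $R$ rows $j_1,\dots,j_R$ spanning the largest volume. By Cramer's rule,
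$$\Gamma(j,\cdot)=\sum_{r=1}^Rc_{jr}\,\Gamma(j_r,\cdot)\qquad\text{with }|c_{jr}|\le1.$$
Use the sub-groups $0$, $1$ and $(r,\pm)$ for $r\le R$. There are $2R+2\le C_1D^3\le N$ of them, and any others are left empty. Set
$$u_i(0)=u_i(1)=\tfrac14,\qquad u_i(r,\pm)=\frac{1\pm\Gamma(j_r,i)/4}{4R},$$
$$\varphi_j(0)=-\tfrac12,\qquad\varphi_j(1)=\tfrac12,\qquad\varphi_j(r,\pm)=\pm c_{jr}.$$
Each $u_i$ is a probability vector, and $\langle\varphi_j,u_i\rangle=\Gamma(j,i)/(8R)$. The margin is at least $2^{-10(\ell-1)}/(16R)\ge2^{-10\ell}/N$. ∎

## Appendix E. Proof of Proposition 4.6

Let $X=(J,x)$ be uniform on $\{1,\dots,k\}\times\{\pm1\}$, and put $\theta=25\varepsilon$. For $b\in\{0,1\}^k$ and $a,y\in\{0,1\}$, define
$$\Pr(a,y\mid J,x)=\tfrac14\Big(1+\tfrac12x(2y-1)+\theta\,b_J\,x(2a-1)\Big),\qquad f_b(X)=\tfrac12+\tfrac14(1-b_J)\,x.$$
On each level set of $f_b$, the variables $A$ and $Y$ are independent and $Y$ has mean $f_b$. So $f_b$ is invariant. Its loss is $1/4-z/16$, where $z$ is the fraction of zeros in $b$. Draw $b$ uniformly. For large $k$, we have $z\ge0.45$ with probability at least $0.99$.

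For any representation, let $m(Z)=\mathbb E[x\mid Z]$, which does not depend on $b$. Every head has loss at least $1/4-\mathbb E\,m^2/16$. When $z\ge0.45$, the loss requirement in (1) therefore forces $\mathbb E\,m^2\ge0.4$.

Put $c_j=\mathbb E[x\,m(Z)\mid J=j]\in[-1,1]$, so that $k^{-1}\sum_jc_j=\mathbb E\,m^2$. Since $\mathbb E[(2A-1)(2Y-1)\mid X]=0$,
$$\mathrm{Suf}(\lambda)=2\,\mathbb E\,|\mathrm{Cov}(A,Y\mid Z)|=\frac\theta4\,\mathbb E\,\big|m(Z)\,\mathbb E[b_Jx\mid Z]\big|\ge\frac\theta{4k}\sum_jb_jc_j.$$

Given $n_j$ samples at site $j$, the laws for $b_j=0$ and $b_j=1$ are within total variation $C\theta\sqrt{n_j}$, as in (12). Suppose $n\le ck/\theta^2$ with $c$ small. As in Appendix C.4, couple $b$ with a uniform $b'$ that is independent of the sample and differs from $b$ on an expected fraction at most $10^{-4}$ of the sites. With probability at least $0.99$, this fraction is at most $0.01$.

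Since $b'$ is independent of the $c_j$, Chebyshev's inequality gives
$$k^{-1}\sum_jb'_jc_j\ge\tfrac12\,\mathbb E\,m^2-0.01$$
with probability at least $0.99$, for large $k$. Altogether, with probability at least $0.97$, either the loss requirement fails or
$$\mathrm{Suf}(\lambda)\ge\frac\theta4\,(0.2-0.02)>\varepsilon.$$
So no learner satisfies (1) with this many samples. ∎
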